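# On the Largest Convex Set of Stable Complex Matrix Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the convex sets of Schur stable matrix polynomials, with complex coefficients, that have the largest volume. An $n\times n$ polynomial $I+A_1z+\cdots+A_dz^d$ is stable if it is nonsingular in the open unit disc, and positive real if its values there are nonsymmetric positive semidefinite (NS-psd). Firstly, we prove a symmetrization theorem for convex subsets of circled polynomially convex sets. Secondly, we show for all $n$ and $d$ that the positive real polynomials form a stable convex set of maximum volume, and the only closed one up to similarity. In particular, the unit ball of the numerical radius has the largest volume among convex sets of complex matrices with spectral radius at most one. Finally, we evaluate this volume and extend the inequality to the polydisc and to the complex structured singular value. The main theorem fails for real coefficients.

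**Keywords:** Nonsymmetric positive semidefinite matrix; stable polynomial; positive real; numerical radius; maximum volume; structured singular value.

**AMS subject classification:** 52A40, 15A60, 32E20, 93D09.

## 1 Introduction

Let $\mathcal M^n$ be the space of $n\times n$ *complex* matrices. A matrix $X\in\mathcal M^n$ is NS-psd if $\operatorname{Re}u^*Xu\ge0$ for all $u\in\mathbb C^n$. These matrices form a closed convex cone $\mathcal M^n_+$, with interior $\mathcal M^n_{++}$. Let $\mathcal V_{n,d}$ be the set of matrix polynomials
$$P(z)=I+A_1z+\cdots+A_dz^d,\qquad A_k\in\mathcal M^n,$$
identified with $\mathbb C^{n^2d}$ and equipped with Lebesgue measure. We call $P$ *stable* if $\det P(z)\ne0$ for $|z|<1$, and *positive real* if $P(z)\in\mathcal M^n_+$ for $|z|\le1$. The two classes are denoted by $\mathcal S$ and $\mathcal R$. The set $\mathcal R$ is convex, and $\mathcal R\subseteq\mathcal S$ by the minimum principle. For $P(z)=I-zA$, stability means that the spectral radius $\rho(A)$ is at most one. Positive realness means that the numerical radius $w(A)=\max_{\|u\|=1}|u^*Au|$ is at most one.

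Wang, Xiu and Han [21] proved that the real NS-psd cone is a maximal convex subcone of the nonconvex cone of $P_0$-matrices. They also found other maximal subcones, made of triangular matrices. Hence maximality under inclusion does not tell us which convex sufficient condition is the best one. The same difficulty arises for $\mathcal S$, which is nonconvex in general and is often replaced by a convex subset in optimization. The following results are the closest to ours.

- For $n=1$, each polynomial $c$ without zeros in the closed disc gives a stable convex set $\{p:\operatorname{Re}(p/c)>0\text{ on the unit circle}\}$. Henrion, Šebek and Kučera [15] based a design method on the choice of this central polynomial. Henrion and Louembet [14, Section 5.1] asked, for real polynomials, how to generate a convex inner approximation of maximum volume.

- For $d=1$, the unit ball of every norm that dominates $\rho$ is a stable convex set. Friedland and Tadmor [11] showed that such a norm dominates $w$ *if it is invariant under unitary similarity*. Without invariance this fails, for example for the maximum row sum norm.

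- Galicer, Merzbacher and Pinasco [12] recently found the largest convex bodies of real matrices with $|\det A|\le1$. Their symmetrization uses the linearity of the determinant in each row and the invariance of its modulus under a change of sign of that row. The spectral radius has neither property.

Our main result (Theorem 4.7) is that, for all $n,d\ge1$ and every convex set $K\subseteq\mathcal S$,
$$\operatorname{vol}(K)\le\operatorname{vol}(\mathcal R),\tag{1.1}$$
with equality if and only if the closure of $K$ is $S\mathcal RS^{-1}$ for an invertible matrix $S$. No symmetry of $K$ is assumed. This solves the complex version of the maximum volume problem, for scalar and matrix coefficients alike.

Complex coefficients are essential. For $n=1$ and $d=2$, the real stable polynomials form a triangle, which is itself convex. Its vertex $(1-z)^2$ is not positive real, so the real analogue of (1.1) is false.

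The paper proceeds as follows. In Section 3, we use analytic discs to symmetrize a convex set without losing volume and without leaving a given circled polynomially convex set. In Section 4, we prove (1.1) and settle the equality case. In Section 5, we derive an extremal characterization of $\mathcal M^n_{++}$ and compute the maximum for $d=1$. There we also extend the inequality, without the equality case, to several variables and to a complex analogue of the $P_0$ property.

## 2 Preliminaries

In this section, we collect the tools from complex analysis that we need. The open unit disc is $\mathbb D$ and the unit circle is $\mathbb T$.

**Circled sets** Let $V=\mathbb C^N$, and fix positive integer weights $\nu_1,\dots,\nu_N$ with sum $\nu$. For $t\in\mathbb C$ put
$$t\cdot a=(t^{\nu_1}a_1,\dots,t^{\nu_N}a_N).$$
Then $\operatorname{vol}(t\cdot E)=|t|^{2\nu}\operatorname{vol}(E)$. A set $E$ is *circled* if $t\cdot E=E$ for $t\in\mathbb T$, and *complete* if $t\cdot E\subseteq E$ for $|t|\le1$.

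A *convex body* is a compact convex set with nonempty interior. A circled convex body is complete, by the Poisson formula. Its centroid is $0$, so $0$ is an interior point. If $G$ is a nonempty bounded complete open set and $f$ is holomorphic on $G$, then averaging over $\mathbb T$ gives
$$\int_G|f|^2\ge|f(0)|^2\operatorname{vol}(G).\tag{2.1}$$
Thus the Bergman kernel of $G$ at $(0,0)$ equals $1/\operatorname{vol}(G)$.

**Polynomial convexity** We call $D\subseteq V$ *polynomially convex* if it is an intersection of sets $\{|q|\le1\}$, where $q$ is a holomorphic polynomial. Compact convex sets have this property. Let $H^\infty$ denote the bounded holomorphic maps $\mathbb D\to V$. For polynomially convex $D$, the maximum principle gives
$$F\in H^\infty,\quad F(\zeta)\in D\text{ for a.e. }\zeta\in\mathbb T\quad\Rightarrow\quad F(\mathbb D)\subseteq D.\tag{2.2}$$

The *hull* $\widehat Y$ of a compact set $Y$ is the smallest polynomially convex set containing it. Its interior is pseudoconvex, being the interior of an intersection of pseudoconvex open sets. The next lemma is due to Alexander and Wermer [1] and Słodkowski [20]. We include the short proof.

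**Lemma 2.1** *Let $Y\subseteq\mathbb T\times V$ be compact, with fibers $Y_\zeta$ convex for all but finitely many $\zeta$. Let $\mathcal H=\{F\in H^\infty:F(\zeta)\in Y_\zeta\text{ a.e.}\}$. Then the graph of each $F\in\mathcal H$ lies in $\widehat Y$, and the fiber of $\widehat Y$ over $0$ is $\{F(0):F\in\mathcal H\}$.*

Proof. The first claim follows from (2.2). Let $(0,a)\in\widehat Y$. By the Hahn–Banach theorem, evaluation of polynomials at $(0,a)$ is represented by a probability measure on $Y$. Its marginal on $\mathbb T$ annihilates $\zeta^k$ for $k\ge1$, so it is normalized arc length. Let $F(\zeta)$ be the conditional mean of the $V$-coordinate given $\zeta$. Then $F(\zeta)\in Y_\zeta$ a.e. The mean of $\zeta^kF(\zeta)$ is $0$ for $k\ge1$ and $a$ for $k=0$. Hence $F\in\mathcal H$ and $F(0)=a$. □

**Two theorems on pseudoconvex domains** Let $\Omega\subseteq\mathbb D\times V$ be a bounded pseudoconvex domain containing $\mathbb D\times\{0\}$, with slices $\Omega_t=\{a:(t,a)\in\Omega\}$.

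**Fact 1** (sharp Ohsawa–Takegoshi theorem [4, 13]; see [3, Theorem 3.1]) There is a holomorphic $f$ on $\Omega$ with $f=1$ on $\{0\}\times\Omega_0$ and $\int_\Omega|f|^2\le\pi\operatorname{vol}(\Omega_0)$.

**Fact 2** (Berndtsson [2, Theorem 1.1]) The logarithm of the Bergman kernel of $\Omega_t$ at $(0,0)$ is subharmonic in $t$. In particular, if all slices are complete, then $\log\operatorname{vol}(\Omega_t)$ is superharmonic.

**Basic notations**

$X^*$: the conjugate transpose of $X$.

$\operatorname{Re}X$: the Hermitian part $(X+X^*)/2$.

$\operatorname{adj}X$: the adjugate of $X$.

$\|X\|$: the spectral norm of $X$; a *contraction* is a matrix with $\|X\|\le1$.

$\operatorname{int}E$, $\operatorname{cl}E$: the interior and the closure of $E$.

## 3 The symmetrization of convex bodies

In this section, we introduce two operations on convex bodies in $V$. The first makes a body circled, and the second creates further symmetries.

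For a convex body $K$, define
$$\mathcal H(K)=\{F\in H^\infty:F(\zeta)\in\zeta\cdot K\text{ for a.e. }\zeta\in\mathbb T\},\qquad \operatorname{Rob}(K)=\{F(0):F\in\mathcal H(K)\}.$$
This is a weighted form of the Robin indicatrix of pluripotential theory (see [6]). The family $\mathcal H(K)$ is convex and contains $t\mapsto t\cdot a$ for each $a\in K$. It is invariant under
$$F(t)\mapsto\eta\cdot F(\bar\eta t),\qquad\eta\in\mathbb T.\tag{3.1}$$

For $N=\nu=1$, the following result is Pólya's inequality between area and capacity. The proof ends with a tensor power argument, a device used by Błocki [5] for Bergman kernels.

**Proposition 3.1** *$\operatorname{Rob}(K)$ is a circled convex body, and $\operatorname{vol}(\operatorname{Rob}(K))\ge\operatorname{vol}(K)$. It lies in every circled polynomially convex set containing $K$.*

Proof. The last claim follows from (2.2). Adding $t\cdot b$ to $F(t)$ shows that $\operatorname{Rob}(K+b)=\operatorname{Rob}(K)$. So for the other claims we may assume that $K$ contains a closed Euclidean ball $B$ centered at $0$.

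Let $Y=\{(\zeta,\zeta\cdot a):\zeta\in\mathbb T,\ a\in K\}$. By Lemma 2.1, $\operatorname{Rob}(K)$ is the fiber of $\widehat Y$ over $0$, so it is compact. It is convex, and it is circled by (3.1).

Give the first coordinate of $\mathbb C\times V$ weight one. Then $Y$ is circled, so $\widehat Y$ is circled, and it is complete by the maximum principle. Since $\mathbb T\times B\subseteq Y$, we have $\mathbb D\times B\subseteq\widehat Y$. Therefore $\Omega=\operatorname{int}\widehat Y$ is a complete pseudoconvex domain containing $\mathbb D\times\{0\}$. Fact 1 and (2.1) give
$$\operatorname{vol}(\Omega)\le\pi\operatorname{vol}(\Omega_0)\le\pi\operatorname{vol}(\operatorname{Rob}(K)).$$
On the other hand, $\Omega$ contains the open set $\{(t,t\cdot a):0<|t|<1,\ a\in\operatorname{int}K\}$, whose volume is $\pi\operatorname{vol}(K)/(\nu+1)$. Hence
$$\operatorname{vol}(K)\le(\nu+1)\operatorname{vol}(\operatorname{Rob}(K)).$$

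Now apply this inequality to $K^m\subseteq V^m$. By definition $\operatorname{Rob}(K^m)=\operatorname{Rob}(K)^m$, so
$$\operatorname{vol}(K)^m\le(m\nu+1)\operatorname{vol}(\operatorname{Rob}(K))^m.$$
Taking $m$-th roots and letting $m\to\infty$ proves the volume bound. In particular, $\operatorname{Rob}(K)$ has nonempty interior. □

Next, let $L_0,L_1$ be circled convex bodies. Let $\mathcal H(L_0,L_1)$ consist of those $F\in H^\infty$ whose boundary values lie a.e. in $L_0$ on the upper half circle and in $L_1$ on the lower half circle. Put
$$[L_0,L_1]=\{F(0):F\in\mathcal H(L_0,L_1)\}.$$

Let $h(t)$ be the harmonic measure of the lower half circle, so that $h(0)=1/2$. For $\alpha,\beta>0$, choose a holomorphic function $\varphi_{\alpha,\beta}$ on $\mathbb D$ with modulus $\alpha^{1-h}\beta^h$. Then
$$\alpha\cdot a\in L_0,\quad\beta\cdot a\in L_1\quad\Rightarrow\quad\varphi_{\alpha,\beta}\cdot a\in\mathcal H(L_0,L_1).\tag{3.2}$$

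When all weights equal one, $[L_0,L_1]$ is the unit ball of Calderón's complex interpolation space. In that case the next inequality is due to Cordero-Erausquin [7], who deduced the complex Santaló inequality from it.

**Proposition 3.2** *$[L_0,L_1]$ is a circled convex body, and*
$$\operatorname{vol}([L_0,L_1])^2\ge\operatorname{vol}(L_0)\operatorname{vol}(L_1).$$
*It lies in every polynomially convex set containing $L_0\cup L_1$.*

Proof. Let $Y=(\mathbb T_+\times L_0)\cup(\mathbb T_-\times L_1)$, where $\mathbb T_\pm$ are the closed half circles. By Lemma 2.1, $[L_0,L_1]$ is the fiber of $\widehat Y$ over $0$. It is compact, convex and circled, and the last claim follows from (2.2).

Let $\Omega=\operatorname{int}\widehat Y$. It contains $\mathbb D\times\operatorname{int}(L_0\cap L_1)$. For $|s|\le1$, the linear map $(t,a)\mapsto(t,s\cdot a)$ sends $Y$ into $Y$, and hence $\widehat Y$ into $\widehat Y$. Thus $\Omega$ is connected and its slices are complete. By Fact 2, $u(t)=\log\operatorname{vol}(\Omega_t)$ is superharmonic.

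Choose $\varepsilon\in(0,1)$ with $\varepsilon\cdot L_0\subseteq L_1$ and $\varepsilon\cdot L_1\subseteq L_0$. By (3.2), $\Omega_t$ contains $\varphi_{1,\varepsilon}(t)\cdot\operatorname{int}L_0$ and $\varphi_{\varepsilon,1}(t)\cdot\operatorname{int}L_1$. Therefore
$$u\ge\log\operatorname{vol}(L_0)+2\nu h\log\varepsilon,\qquad u\ge\log\operatorname{vol}(L_1)+2\nu(1-h)\log\varepsilon.$$
Use these bounds on the upper and lower halves of the circle $|t|=r$, respectively, and let $r\to1$. The mean value inequality gives $2u(0)\ge\log\operatorname{vol}(L_0)+\log\operatorname{vol}(L_1)$. □

We now combine the two operations. As in [12], an auxiliary functional selects an invariant body.

**Theorem 3.3** *Let $D\subseteq V$ be circled and polynomially convex. Let $\Gamma$ be a group of real-linear isometries of $V$ preserving $D$. Suppose that each $\gamma\in\Gamma$ satisfies either $\gamma(t\cdot a)\equiv t\cdot\gamma a$ or $\gamma(t\cdot a)\equiv\bar t\cdot\gamma a$. Then for every convex body $K\subseteq D$ there is a circled $\Gamma$-invariant convex body $L\subseteq D$ with $\operatorname{vol}(L)\ge\operatorname{vol}(K)$.*

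Proof. Take a closed ball $B\supseteq K$ centered at $0$. Let $\mathcal C$ be the class of circled convex bodies $L\subseteq D\cap B$ with $\operatorname{vol}(L)\ge\operatorname{vol}(K)$. It is nonempty by Proposition 3.1 and compact by the Blaschke selection theorem. Define
$$g_L(a)=\inf\{r>0:r^{-1}\cdot a\in L\},\qquad J(L)=\int_Bg_L<\infty.$$
Then $L=\{g_L\le1\}$. If $L_k\to L$, then $g_L\le\liminf g_{L_k}$. By Fatou's lemma, $J$ attains its minimum at some $L\in\mathcal C$.

Let $\gamma\in\Gamma$. Then $\gamma L\in\mathcal C$ and $J(\gamma L)=J(L)$. By Proposition 3.2, $[L,\gamma L]\in\mathcal C$. For $a\neq0$, apply (3.2) with $\alpha=1/g_L(a)$ and $\beta=1/g_{\gamma L}(a)$. This gives
$$g_{[L,\gamma L]}\le\sqrt{g_Lg_{\gamma L}}\le\tfrac12(g_L+g_{\gamma L}).$$
Minimality forces $g_L=g_{\gamma L}$ a.e. on $B$. So the convex bodies $L$ and $\gamma L$ differ by a null set, and they are equal. □

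## 4 Relation between stability and the NS-psd cone

In this section, $V=\mathcal V_{n,d}$ and the entries of $A_k$ have weight $k$. Thus
$$(t\cdot P)(z)=P(tz),\qquad 2\nu=n^2d(d+1).$$

Let $C_P$ be the block companion matrix of $P$, so that $\det P(z)=\det(I-zC_P)$. A matrix $C$ of order $k$ has $\rho(C)\le1$ if and only if $|\operatorname{tr}C^m|\le k$ for all $m\ge1$. Indeed, $\sum_m\operatorname{tr}(C^m)z^m$ has a pole at the reciprocal of each nonzero eigenvalue. Hence $\mathcal S$ is polynomially convex, and in particular closed. It is circled, and it is invariant under the antilinear involution
$$(\sigma P)(z)=P(\bar z)^*=I+A_1^*z+\cdots+A_d^*z^d.$$

**Lemma 4.1** *Every circled $\sigma$-invariant convex subset $L$ of $\mathcal S$ lies in $\mathcal R$.*

Proof. Let $P\in L$. Then $(P+\sigma P)/2$ is stable, and its value at $r\in[0,1)$ is $\operatorname{Re}P(r)$. These Hermitian matrices are nonsingular and start at $I$, so they are positive definite. Now replace $P$ by $\eta\cdot P$ with $\eta\in\mathbb T$. □

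**Proposition 4.2** *Let $K\subseteq\mathcal S$ be a convex body and $L=\operatorname{Rob}(K)$. Then $[L,\sigma L]\subseteq\mathcal R$, and*
$$\operatorname{vol}(K)\le\operatorname{vol}(L)\le\operatorname{vol}([L,\sigma L])\le\operatorname{vol}(\mathcal R).\tag{4.1}$$

Proof. By Propositions 3.1 and 3.2, $[L,\sigma L]$ is a circled convex body in $\mathcal S$, and the first two inequalities hold. The map $F(t)\mapsto\sigma F(\bar t)$ preserves $\mathcal H(L,\sigma L)$. Hence $[L,\sigma L]$ is $\sigma$-invariant, and Lemma 4.1 applies. □

For the equality case we must undo both operations. We do this by following the supporting functionals of $\mathcal R$ along analytic discs, in the spirit of Lempert's dual maps [17]. From now on we write $F_t$ for $F(t)$, so that $F_t(z)$ is a matrix.

**Definition 4.3** *A full family is a convex set $\mathcal F$ of holomorphic maps $F:\mathbb D\to\mathcal S$ with $\{F_0:F\in\mathcal F\}=\mathcal R$. Given $\omega\in\mathbb T$ and a unit vector $x$, a certificate at $(\omega,x)$ is a holomorphic map $Q:\mathbb D\to\mathcal M^n$ with $Q(0)=xx^*$ and*
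$$\operatorname{Re}\operatorname{tr}\big(Q(t)F_t(\omega)\big)\ge0,\qquad\forall F\in\mathcal F,\ t\in\mathbb D.\tag{4.2}$$

For every contraction $X$, the polynomial $I+\bar\omega zX$ lies in $\mathcal R$. So some $F\in\mathcal F$ has $F_0(\omega)=I+X$. We also note that
$$\operatorname{Re}\operatorname{tr}(Z(I+X))\ge0\text{ for all contractions }X\quad\Rightarrow\quad Z\text{ is Hermitian positive semidefinite}.\tag{4.3}$$
Indeed, the hypothesis says that $\operatorname{Re}\operatorname{tr}Z$ is at least the sum of the singular values of $Z$.

**Lemma 4.4** *For a full family $\mathcal F$, the following statements hold:*

*(i) There is at most one certificate at $(\omega,x)$. We denote it by $Q_{\omega,x}$.*

*(ii) Let $F\in\mathcal F$, let $\omega\in\mathbb T$ be a simple zero of $\det F_0$, and let $x$ be a unit vector with $F_0(\omega)x=0$. Then $\omega$ is a simple zero of $\det F_t$ for every $t$. The certificate $Q_{\omega,x}$ exists, and for a constant $c>0$,*
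$$\lim_{z\to\omega}(1-z/\omega)F_t(z)^{-1}=c\,Q_{\omega,x}(t).\tag{4.4}$$

Proof. (i) Suppose that two certificates satisfy $Q-\widetilde Q=t^kZ+O(t^{k+1})$, with $k\ge1$ and $Z\ne0$. Take a contraction $X$ and $F\in\mathcal F$ with $F_0(\omega)=I+X$. The functions $\operatorname{tr}(Q(t)F_t(\omega))$ and $\operatorname{tr}(\widetilde Q(t)F_t(\omega))$ have nonnegative real part. By Carathéodory's inequality, their $k$-th Taylor coefficients have modulus at most $2\operatorname{Re}x^*(I+X)x$. These coefficients differ by $\operatorname{tr}(Z(I+X))$. Hence
$$\operatorname{Re}\operatorname{tr}\big((4xx^*+\eta Z)(I+X)\big)\ge0,\qquad\forall\eta\in\mathbb T.$$
By (4.3), $\eta Z$ is Hermitian for every $\eta\in\mathbb T$. Thus $Z=0$, a contradiction.

(ii) Let $p_t$ be a holomorphic family of scalar polynomials of bounded degree without zeros in $\mathbb D$. The function $t\mapsto p_t(\omega)$ is the locally uniform limit of the zero-free functions $p_t(r\omega)$ as $r\uparrow1$. By Hurwitz's theorem, it vanishes everywhere or nowhere. Apply this first to $\det F_t(z)$ and then to $\det F_t(z)/(1-z/\omega)$. It follows that $\omega$ is a simple zero for every $t$. The limit in (4.4) is therefore the holomorphic function
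$$N(t)=-\frac{\operatorname{adj}F_t(\omega)}{\omega\,(\det F_t)'(\omega)}.$$

Fix $t$ and $G\in\mathcal F$. For small $s$, the polynomial $\det((1-s)F_t+sG_t)$ has a simple zero $z(s)$ with $z(0)=\omega$. Implicit differentiation gives
$$z'(0)/\omega=\operatorname{tr}\big(N(t)G_t(\omega)\big).$$
Since $\mathcal F$ is convex, $|z(s)|\ge1$ for small $s\ge0$. So this trace has nonnegative real part, and $N$ satisfies (4.2).

By (4.3), $N(0)$ is Hermitian positive semidefinite. As the zero is simple, $F_0(\omega)$ has rank $n-1$, and the range of $N(0)$ is $\mathbb Cx$. Thus $N(0)=c\,xx^*$ with $c>0$, and $N/c$ is a certificate. □

The next two lemmas treat the symmetries of $\mathcal H(L,\sigma L)$ and of $\mathcal H(K)$, respectively.

**Lemma 4.5** *Suppose that a full family $\mathcal F$ is invariant under $F_t(z)\mapsto F_t(\eta z)$ for all $\eta\in\mathbb T$. Then for each $t\in\mathbb D$ there is an invertible $S_t$ such that $S_t^{-1}F_tS_t\in\mathcal R$ for all $F\in\mathcal F$.*

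Proof. Let $\mathcal B$ be the set of holomorphic maps $G:\mathbb D\to\mathcal M^n$ for which $I-z^dG(t)$ belongs to $\mathcal F$. It is convex and invariant under multiplication by $\mathbb T$. Averaging $F_t(\eta z)$ over the $d$-th roots of unity removes the terms of degrees $1,\dots,d-1$. Hence every $A$ with $w(A)\le1$ equals $G(0)$ for some $G\in\mathcal B$.

Suppose that $G(0)$ has a simple eigenvalue $\lambda\in\mathbb T$ with unit eigenvector $x$, and let $\omega^d\lambda=1$. By Lemma 4.4, $\lambda$ is a simple eigenvalue of every $G(t)$. The limit in (4.4) is $1/d$ times its spectral projection. Comparing traces at $t=0$, we see that this projection is $Q_{\omega,x}(t)$.

The choice $G(0)=\lambda xx^*$ shows that all certificates exist. By rotation invariance and uniqueness, $Q_x:=Q_{\omega,x}$ does not depend on $\omega$. Now take $G(0)$ unitary with distinct eigenvalues. For every orthonormal basis $x_1,\dots,x_n$, we find that the $Q_{x_j}(t)$ are rank-one idempotents with
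$$Q_{x_i}Q_{x_j}=0\quad(i\ne j),\qquad\sum_jQ_{x_j}=I.\tag{4.5}$$

Fix $t$ and omit it from the notation. We claim that $Q_x=\Phi(xx^*)$ for a complex-linear map $\Phi$ on $\mathcal M^n$. This is clear for $n=1$.

For $n\ge2$, let $u,v$ be orthonormal, and put $E_0=uu^*+vv^*$ and $E=Q_u+Q_v$. By (4.5), $E$ depends only on the plane spanned by $u$ and $v$. Since $w(2vu^*)=w(2uv^*)=1$, there are $G_\pm\in\mathcal B$ with $G_+(0)=2vu^*$ and $G_-(0)=2uv^*$. Put
$$G_\theta=\tfrac12(e^{i\theta}G_++e^{-i\theta}G_-)\in\mathcal B,\qquad x_\theta=(u+e^{i\theta}v)/\sqrt2.$$
The matrix $G_\theta(0)=2x_\theta x_\theta^*-E_0$ has the simple eigenvalues $1$ and $-1$, with eigenvectors $x_\theta$ and $x_{\theta+\pi}$. The corresponding spectral projections of $G_\theta(t)$ are $Q_{x_\theta}$ and $Q_{x_{\theta+\pi}}$, and their sum is $E$. Therefore
$$2Q_{x_\theta}-E=EG_\theta(t),\tag{4.6}$$
which is a linear combination of $\cos\theta$ and $\sin\theta$.

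As $x$ runs over the unit vectors of the plane, the matrices $2xx^*-E_0$ form a sphere in a three-dimensional real space. Every great circle has the form $\theta\mapsto2x_\theta x_\theta^*-E_0$ for a suitable orthonormal basis $u,v$ of the plane. By (4.6), the positively homogeneous extension of $2xx^*-E_0\mapsto2Q_x-E$ is linear on each two-dimensional subspace. Hence it is linear.

Thus $q(x)=\|x\|^2Q_{x/\|x\|}$, with $q(0)=0$, is a linear function of $xx^*$ on every two-dimensional complex subspace. In particular, $q$ satisfies the parallelogram law on $\mathbb C^n$. Its polarization is then additive, by the Jordan–von Neumann argument, and it is sesquilinear on every such subspace. So it is sesquilinear on $\mathbb C^n$, which proves the claim.

By (4.5), $\Phi(I)=I$ and $\det\Phi(A)=\det A$ for Hermitian $A$, and hence for all $A$. Frobenius' theorem (see [18]) says that such a linear map is $A\mapsto SAS^{-1}$ or $A\mapsto SA^TS^{-1}$. In both cases, the matrices $Q_x$ are exactly the matrices $Syy^*S^{-1}$ with $\|y\|=1$. Now (4.2) gives $S^{-1}F_t(\omega)S\in\mathcal M^n_+$ for all $\omega\in\mathbb T$. The minimum principle extends this to the disc. □

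**Lemma 4.6** *Suppose that a full family $\mathcal F$ is invariant under $F_t(z)\mapsto F_{\bar\eta t}(\eta z)$ for all $\eta\in\mathbb T$. Then $F_t\in\mathcal R$ for all $F\in\mathcal F$ and $t\in\mathbb D$.*

Proof. Take an orthonormal basis $x_1,\dots,x_n$, distinct $\lambda_1,\dots,\lambda_n\in\mathbb T$, and $F\in\mathcal F$ with
$$F_0(z)=I-z^d\sum_j\bar\lambda_jx_jx_j^*.$$
Then $\det F_0$ has $nd$ simple zeros, namely the $d$-th roots of the $\lambda_j$. Since the data are arbitrary, Lemma 4.4 shows that all certificates exist. Write $Q_x=Q_{1,x}$. By the assumed invariance, $Q_x(\omega t)$ is a certificate at $(\omega,x)$, so $Q_{\omega,x}(t)=Q_x(\omega t)$.

All $nd$ zeros persist for every $t$. Hence $\det F_t$ has degree $nd$, the coefficient of $z^d$ in $F_t$ is invertible, and $F_t(z)^{-1}=O(z^{-d})$ at infinity. The constant in (4.4) is $1/d$, as one sees at $t=0$. Partial fractions give
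$$F_t(z)^{-1}=\frac1d\sum_j\sum_{\omega^d=\lambda_j}\frac{Q_{x_j}(\omega t)}{1-z/\omega}.$$
Evaluating at $z=0$ and expanding at infinity, we obtain
$$\sum_j\sum_{\omega^d=\lambda_j}\omega^kQ_{x_j}(\omega t)=\begin{cases}dI,&k=0,\\0,&1\le k\le d-1.\end{cases}$$

Let $q_l(x)$ be the coefficient of $t^l$ in $Q_x(t)$, where $l\ge1$. Choose $k\in\{0,\dots,d-1\}$ with $k+l=pd$ for an integer $p\ge1$. Comparing coefficients of $t^l$ yields $\sum_j\lambda_j^p\,q_l(x_j)=0$. The certificates do not depend on the $\lambda_j$, so varying $\lambda_1$ gives $q_l(x_1)=0$. Thus $Q_{\omega,x}(t)\equiv xx^*$, and (4.2) shows that $F_t\in\mathcal R$. □

We can now prove the main result.

**Theorem 4.7** *Let $n,d\ge1$, and let $K$ be a convex set of stable polynomials in the complex space $\mathcal V_{n,d}$. Then $\operatorname{vol}(K)\le\operatorname{vol}(\mathcal R)$. Equality holds if and only if $\operatorname{cl}K=S\mathcal RS^{-1}$ for an invertible $S\in\mathcal M^n$.*

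Proof. We may assume that $K$ is closed and has positive volume. Applying Proposition 4.2 to its intersections with large balls gives the inequality. Similarities preserve volume, so the sets $S\mathcal RS^{-1}$ attain equality.

Conversely, suppose that equality holds. The set $\mathcal R$ contains a neighborhood of the constant polynomial $I$ and is bounded, by Carathéodory's inequality. So $K$ has finite positive volume, and it is a convex body. Let $L=\operatorname{Rob}(K)$. By (4.1), we have $\operatorname{vol}(L)=\operatorname{vol}(\mathcal R)$ and $[L,\sigma L]=\mathcal R$.

First we identify $L$. By (2.2), $\mathcal H(L,\sigma L)$ is a full family, and Lemma 4.5 applies to it. Choose $\varepsilon>0$ with $\varepsilon\cdot L\subseteq\sigma L$. By (3.2), the family contains $\varphi_{1,\varepsilon}\cdot P$ for each $P\in L$. Put $H_t=S_tS_t^*/\operatorname{tr}(S_tS_t^*)$. Since congruences preserve $\mathcal M^n_+$, we get
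$$P(z)H_t\in\mathcal M^n_+,\qquad\forall P\in L,\ |z|\le\varepsilon^{h(t)}.$$
Let $t\to i$, so that $h(t)\to0$. Along a subsequence, $H_t$ tends to a Hermitian positive semidefinite matrix $H$ of trace one. Then $P(z)H\in\mathcal M^n_+$ for all $P\in L$ and $z\in\mathbb D$.

Suppose that $Hy=0$ with $y\ne0$. The quadratic form of the positive semidefinite matrix $P(z)H+HP(z)^*$ vanishes at $y$, so $HP(z)^*y=0$. Thus $HA_1^*y=0$ for an open set of matrices $A_1$. This forces $H=0$, which is impossible. Hence $S=H^{1/2}$ is invertible and $S^{-1}LS\subseteq\mathcal R$. These two convex bodies have the same volume, so they coincide.

Now put $K_1=S^{-1}KS$. Then $\operatorname{Rob}(K_1)=\mathcal R$, so $\mathcal H(K_1)$ is a full family. By (3.1), Lemma 4.6 applies to it. Therefore $t\cdot P\in\mathcal R$ for all $P\in K_1$ and $t\in\mathbb D$. Letting $t\to1$ gives $K_1\subseteq\mathcal R$, and comparing volumes gives $K_1=\mathcal R$. □

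For other root regions we obtain a matrix form of Pólya's inequality. It is sharp for the unit disc.

**Corollary 4.8** *Let $K\subseteq\mathcal V_{n,d}$ be convex. Suppose that a compact set $\Sigma\subseteq\mathbb C$ contains all roots of $\det(\lambda^dI+\lambda^{d-1}A_1+\cdots+A_d)$ for every member of $K$. Then*
$$\operatorname{vol}(K)\le\operatorname{cap}(\Sigma)^{n^2d(d+1)}\operatorname{vol}(\mathcal R),$$
*where $\operatorname{cap}$ denotes logarithmic capacity.*

Proof. We may assume that $K$ is a convex body. Let $r>\operatorname{cap}(\Sigma)$. There is a monic polynomial $q$, of some degree $m\ge1$, with $|q|\le r^m$ on $\Sigma$ (see [19, Section 5.5]). For $F\in\mathcal H(K)$, the matrix $t^mq(C_{F_t}/t)$ is a bounded holomorphic function of $t$. Its spectral radius is at most $r^m$ a.e. on $\mathbb T$. By (2.2), the same is true of its value $C_{F_0}^m$ at $t=0$. Hence $r^{-1}\cdot\operatorname{Rob}(K)\subseteq\mathcal S$. Apply Proposition 3.1 and Theorem 4.7, and let $r\downarrow\operatorname{cap}(\Sigma)$. □

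## 5 Numerical radius and structured stability

Let $\mathcal W_n=\{A\in\mathcal M^n:w(A)\le1\}$ and $v_n=\operatorname{vol}(\mathcal W_n)$. The case $d=1$ removes the invariance assumption of [11], with volume in place of inclusion. It also singles out the NS-psd cone.

**Theorem 5.1** *In the complex space $\mathcal M^n$, the following statements hold:*

*(i) A convex set $K$ of matrices with spectral radius at most one has volume at most $v_n$. Equality holds if and only if $\operatorname{cl}K=S\mathcal W_nS^{-1}$ for an invertible $S$.*

*(ii) Let $\mathcal K$ be an open convex cone of nonsingular matrices containing $I$. Then*
$$\operatorname{vol}\{X:I+zX\in\mathcal K\text{ for all }z\in\mathbb D\}\le v_n.$$
*Equality holds if and only if $\mathcal K=S\mathcal M^n_{++}S^{-1}$ for an invertible $S$.*

Proof. (i) This is Theorem 4.7 for $P(z)=I-zA$.

(ii) The displayed set satisfies the hypothesis of (i), and it equals $\mathcal W_n$ when $\mathcal K=\mathcal M^n_{++}$. Suppose that equality holds. After a similarity, the set contains $\operatorname{int}\mathcal W_n$, so $I+X\in\mathcal K$ whenever $\|X\|<1$. Every $M\in\mathcal M^n_{++}$ has $\|I-sM\|<1$ for small $s>0$. Hence $\mathcal M^n_{++}\subseteq\mathcal K$.

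Now let $Y\in\mathcal K$ and $s>0$. Adding $sI-(Y-Y^*)/2\in\mathcal M^n_{++}$ to $Y$ shows that $\operatorname{Re}Y+sI$ is nonsingular. So $Y\in\mathcal M^n_+$. Since $\mathcal K$ is open, it equals $\mathcal M^n_{++}$. □

The constant can be computed by standard random matrix methods.

**Proposition 5.2** *For every $n\ge1$,*
$$v_n=\pi^{n^2}\prod_{j=0}^{n-1}\left[\frac{(n+j)!}{(2n+j)!}\sum_{i=-j}^{j}\binom{2n}{n+i}\right].$$

Proof. Let $\mathcal T$ be the set of pairs $(T_0,T_1)$, with $T_0$ Hermitian, for which $T_0+zT_1+\bar zT_1^*$ is positive definite on $\mathbb T$. Its fiber over a positive definite $T_0$ is $\frac12T_0^{1/2}(\operatorname{int}\mathcal W_n)T_0^{1/2}$, of volume $4^{-n^2}v_n(\det T_0)^{2n}$.

By the matrix Fejér–Riesz theorem [9], each such trigonometric polynomial is uniquely $(I+zC)^*H(I+zC)$ with $H$ positive definite and $\rho(C)<1$. Here $T_1=HC$ and $T_0=H+T_1^*H^{-1}T_1$. At fixed $T_1$, the derivative of $T_0$ in $H$ is $X\mapsto X-C^*XC$. So the Jacobian of $(H,C)\mapsto(T_0,T_1)$ is $(\det H)^{2n}\Pi(\lambda)$, where the $\lambda_i$ are the eigenvalues of $C$ and
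$$\Pi(\lambda)=\prod_{i,j}(1-\lambda_i\bar\lambda_j).$$
For positive definite $M$, the integral of $(\det H)^{2n}e^{-\operatorname{tr}HM}$ over positive definite $H$ is a constant times $(\det M)^{-3n}$. Integrating $e^{-\operatorname{tr}T_0}$ over $\mathcal T$ in both systems of coordinates therefore gives
$$4^{-n^2}v_n=\int_{\rho(C)<1}\Pi(\lambda)\det(I+CC^*)^{-3n}\,dC.\tag{5.1}$$

Integrating one column at a time, with $\int_{\mathbb C^n}(1+\|c\|^2)^{-s}dc=\pi^n(s-n-1)!/(s-1)!$, we find
$$Z:=\int_{\mathcal M^n}\det(I+CC^*)^{-3n}dC=\pi^{n^2}\prod_{j=0}^{n-1}\frac{(n+j)!}{(2n+j)!}.$$

The Schur decomposition $C=UTU^*$ has Jacobian proportional to $\delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|^2$ (see [10, Chapter 15]). Let $T$ have leading block $T'$ and last column $(b,\lambda_n)$, and put $M'=I+T'T'^*$. Then
$$\det(I+TT^*)=\det M'\,\big(1+|\lambda_n|^2+b^*M'^{-1}b\big).$$
The integral of its $(-s)$-th power over $b$ is a constant times $(\det M')^{1-s}(1+|\lambda_n|^2)^{n-1-s}$. By induction, the eigenvalue density for the weight $\det(I+CC^*)^{-3n}$ is proportional to $\delta(\lambda)\prod_i\psi(\lambda_i)$, where $\psi(\lambda)=(1+|\lambda|^2)^{-2n-1}$.

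Let $M_k$ and $m_k$ be the integrals of $|\lambda|^{2k}\psi$ over $\mathbb C$ and $\mathbb D$. Expanding the Vandermonde determinants gives
$$\int_{\mathbb C^n}\delta\prod_i\psi(\lambda_i)=n!\prod_{k=0}^{n-1}M_k.$$
Up to a constant sign, $\delta\Pi$ is the determinant of order $2n$ with rows $(\lambda_i^k)_{k=0}^{2n-1}$ and $(\bar\lambda_i^{\,2n-1-k})_{k=0}^{2n-1}$. After angular integration, the only surviving terms are those in which the two rows of each $\lambda_i$ use a pair of columns $k$ and $2n-1-k$. Hence
$$\int_{\mathbb D^n}\delta\,\Pi\prod_i\psi(\lambda_i)=n!\prod_{k=0}^{n-1}(m_k-m_{2n-1-k}).$$

The substitution $\lambda\mapsto1/\lambda$ gives $m_{2n-1-k}=M_k-m_k$. The substitution $u=|\lambda|^2/(1+|\lambda|^2)$ gives an incomplete beta integral, with $m_k/M_k=4^{-n}\sum_{l>k}\binom{2n}l$. Thus (5.1) equals
$$Z\prod_{k=0}^{n-1}\left[4^{-n}\sum_{l=k+1}^{2n-k-1}\binom{2n}{l}\right].$$
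Putting $j=n-1-k$ gives the formula. □

For example, $v_1=\pi$ and $v_2=7\pi^4/20$. The spectral norm ball has volume $\pi^{n^2}\prod_{j<n}j!/(n+j)!$ (see [16]). By Stirling's formula, $v_n$ exceeds it by the factor $(16/3^{9/4}+o(1))^{2n^2}$, where $16/3^{9/4}\approx1.35$.

We now return to the class studied in [21]. A real matrix $M$ is a $P_0$-matrix if and only if $D+M$ is nonsingular for every positive diagonal $D$. When $I+M$ is invertible, put $A=(I-M)(I+M)^{-1}$. The condition then says that $I-\Delta A$ is nonsingular for all real diagonal $\Delta$ with $\|\Delta\|<1$.

Allowing complex $\Delta$ leads to Doyle's structured singular value [8]. For a subalgebra $\mathcal A\subseteq\mathcal M^n$ that contains $I$ and is closed under $*$, it is
$$\mu_{\mathcal A}(A)=\max\{\rho(\Delta A):\Delta\in\mathcal A,\ \|\Delta\|\le1\}.$$
This covers all structures made of square complex full blocks and complex repeated scalar blocks. The NS-psd condition is again optimal, both here and on the polydisc.

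**Theorem 5.3** *For complex coefficients, the following statements hold:*

*(i) Among the convex subsets of $\{A\in\mathcal M^n:\mu_{\mathcal A}(A)\le1\}$, the maximum volume is attained by*
$$\{A:I-\Delta A\in\mathcal M^n_+\text{ for all contractions }\Delta\in\mathcal A\}.$$

*(ii) Let $\Lambda$ be a nonempty finite set of nonzero multi-indices in $m$ variables. Among the convex sets of polynomials $P(z)=I+\sum_{\alpha\in\Lambda}A_\alpha z^\alpha$ that are nonsingular on $\mathbb D^m$, the maximum volume is attained by $\{P:P(\mathbb D^m)\subseteq\mathcal M^n_+\}$.*

Proof. Both candidates are convex, and they are admissible by the minimum principle. It suffices to compare them with convex bodies.

(i) Give every entry weight one. The set $\{\mu_{\mathcal A}\le1\}$ is circled and polynomially convex. It is preserved by $A\mapsto UA$ for unitary $U\in\mathcal A$. It is also preserved by $A\mapsto A^*$, since $\rho(\Delta A^*)=\rho(\Delta^*A)$. By Theorem 3.3, we need only consider a convex body $L$ invariant under these maps.

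For $A\in L$, the Hermitian matrix $\operatorname{Re}(UA)$ lies in $L$, so its spectral radius is at most one. Hence $I-UA\in\mathcal M^n_+$. Every contraction in $\mathcal A$ is a convex combination of unitaries in $\mathcal A$, so $L$ lies in the stated set.

(ii) Give the entries of $A_\alpha$ weight $|\alpha|$. A polynomial $P$ is nonsingular on $\mathbb D^m$ if and only if $s\mapsto P(s\xi)$ is stable for each $\xi$ in the closed polydisc. Thus these polynomials form a circled polynomially convex set. It is preserved by rotations of the separate variables and by $\sigma:(A_\alpha)\mapsto(A_\alpha^*)$. By Theorem 3.3, we need only consider a convex body $L$ invariant under these maps.

For $P\in L$, the argument of Lemma 4.1 shows that $\operatorname{Re}P$ is positive definite on $[0,1)^m$. Rotating the variables extends this to $\mathbb D^m$. □

## 6 Conclusions

For complex matrix polynomials of any size and degree, we have shown that having NS-psd values is the convex sufficient condition for Schur stability that admits the largest volume. Up to similarity and closure it is the only such condition (Theorem 4.7). The volume inequality extends to the polydisc and to the complex structured singular value (Theorem 5.3), where we have not classified the equality cases.

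Two questions are not answered here. The first is to find the maximizers for real coefficients, which differ already for $n=1$, $d=2$. The second concerns a general convex body $\Sigma\subseteq\mathbb C$: do the matrices with numerical range in $\Sigma$ form the largest convex set of complex matrices with spectrum in $\Sigma$? Theorem 5.1 gives a positive answer for discs.
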